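# Denoising Cosine Similarity beyond Isotropy: A Complete Classification of the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under isotropic noise, the cosine loss against a noisy target is on average a multiple of the cosine loss against the clean target. This identity underlies the denoising Cosine Similarity (dCS) loss. We ask for which additive noise *any* bounded scale-invariant loss satisfies such an identity, and we answer without assuming moments, a density, or symmetry. When the loss exists, it is essentially unique: it is the cosine loss with a different normalization of the target. For symmetric noise, it exists exactly when all one-dimensional projections agree up to scale, and the normalization is the gauge of an intersection body. For noise with independent nonconstant coordinates, it exists exactly when the coordinates are strictly stable with a common index. In that case we give the loss and its weight as one-dimensional integrals. This yields an exact dCS identity for Cauchy noise and for skewed stable noise.

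## 1 INTRODUCTION

Self-supervised denoising and representation learning fit a model to noisy targets. This is justified when the loss behaves, on average, as though the target were clean. Write $|\cdot|$ for the Euclidean norm and $\ell_{\rm CS}(u,v)=-\langle u,v\rangle/(|u||v|)$ for the cosine loss. Nakagawa et al. [1], extending Sanada et al. [2], showed that isotropic noise $\epsilon$ satisfies
$$\mathbb E\,\ell_{\rm CS}(s+\epsilon,y)=k(|s|)\,\ell_{\rm CS}(s,y)\tag{1}$$
for every clean signal $s$ and prediction $y$. They built the dCS loss on (1) and left more general noise to future work. We study the following question.

- For which noise does some scale-invariant loss satisfy an identity like (1), and what is that loss?

Two observations motivate it.

**1) The noise.** Blind-spot training relies on noise that is independent across coordinates. By Maxwell's theorem, such noise is isotropic only if it is Gaussian.

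**2) The loss.** The Euclidean norm is not the only possible normalization. If $\epsilon\in\mathbb R^2$ has independent standard Cauchy coordinates, then $\mathbb E[(s+\epsilon)/|s+\epsilon|]$ is not always parallel to $s$. We will see that $\mathbb E[(s+\epsilon)/\|s+\epsilon\|_1]$ always is.

We make three contributions. Firstly, we characterize the admissible noise and prove that the loss is unique (Theorem 1). Secondly, we make the answer explicit for symmetric noise and for independent coordinates (Theorems 2 and 3). Thirdly, for stable noise we compute the weight that replaces $k$ (Theorem 4 and Proposition 1).

Section 2 reviews earlier work, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the appendix.

## 2 RELATED WORK

### 2.1 Denoising Methods

Noise2Noise [3] and Noise2Void [4] use the fact that centered noise in the target shifts the expected squared error by a constant. Monroy et al. [5, 6] treat non-Gaussian noise by recorrupting the data. Banerjee et al. [7] apply Noise2Noise to symmetric $\alpha$-stable noise with $\alpha>1$. These losses depend on the scale of the target. For the cosine loss, (1) was proved for white Gaussian noise in [2] and for isotropic noise in [1].

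### 2.2 Pseudo-isotropic Distributions and Intersection Bodies

Eaton [8] introduced random vectors whose one-dimensional projections all have the same law up to scale. They are called *pseudo-isotropic* [9], and they include all full-dimensional symmetric stable vectors. Koldobsky [10] proved that their scale functions embed in $L_0$. Lisitskii [11] formulated a nonsymmetric version of Eaton's problem; we have not determined how it compares with Definition 2 below.

Let $L\subset\mathbb R^D$ be an origin-symmetric star body with gauge $\|\cdot\|_L$. Its *intersection body* has gauge $|x|/\mathrm{vol}_{D-1}(L\cap x^\perp)$. By Busemann's theorem [12], this is a norm when $L$ is convex. We use Koldobsky's formula [13, Theorem 3.8]:
$$\big(\|\cdot\|_L^{-(D-1)}\big)^\wedge(x)=\pi(D-1)\,\mathrm{vol}_{D-1}(L\cap x^\perp)/|x|.\tag{2}$$
Meyer and Pajor [14] expressed sections of $\ell_p$-balls as one-dimensional integrals; see also [13]. Molchanov [15] related symmetric stable densities and moments to star bodies and intersection bodies.

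### 2.3 Relations to Our Results

The closest result we know is Theorem 1 of [1]. Ours differ from it as follows.

1. It gives a sufficient condition for one loss. We give a necessary and sufficient condition over all bounded scale-invariant losses.
2. It assumes isotropy and finite variance. We assume neither.
3. Among noises with independent coordinates, it covers only the Gaussian. We obtain every strictly stable law and show that there are no others.

## 3 PROPOSED METHOD

### 3.1 Preliminary

Let $\varphi(\xi)=\mathbb E e^{i\langle\xi,\epsilon\rangle}$ and $\mathbb R^D_*=\mathbb R^D\setminus\{0\}$, and let $e_1,\dots,e_D$ be the standard basis. The Fourier transform is $\hat h(\xi)=\int h(x)e^{-i\langle x,\xi\rangle}dx$. Homogeneity always refers to positive scalars. We use two assumptions.

- **(A1)** $D\ge2$ and $\Pr(\epsilon=0)<1$.
- **(A2)** The coordinates of $\epsilon$ are independent, and none is almost surely constant.

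**Definition 1 (Exact loss).** Let $\ell:\mathbb R^D\times\mathbb R^D_*\to\mathbb R$ be such that each $\ell(\cdot,y)$ is bounded, Borel, and homogeneous of degree $0$. We call $\ell$ *exact* for $\epsilon$ if
$$\mathbb E\,\ell(s+\epsilon,y)=a(s)\,\ell_{\rm CS}(s,y)+b(s)\qquad(s,y\in\mathbb R^D_*)$$
for some functions $a,b$, where the *weight* $a$ is not almost everywhere zero.

By homogeneity, a loss that is exact for $\epsilon$ is exact for $\sigma\epsilon$ for every $\sigma>0$. So it does not require the noise level.

**Definition 2 (Complex pseudo-isotropy).** We call $\epsilon$ *complex pseudo-isotropic* if $\varphi=F\circ\tau$ on $\mathbb R^D_*$, where:

1. $\tau:\mathbb R^D_*\to\mathbb C$ is continuous, $\tau(e_1)=0$, and $\tau(\lambda\xi)=\tau(\xi)+\log\lambda$ for $\lambda>0$. Its range $S$ is then a closed horizontal strip, possibly just $\mathbb R$.
2. $F$ is continuous on $S$ and holomorphic in the interior of $S$.

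Under (A1), the case of real $\tau$ is ordinary pseudo-isotropy: $\langle\xi,\epsilon\rangle\overset d=\|\xi\|_L\,\epsilon_1$, where $\|\xi\|_L=e^{\tau(\xi)}$ is the gauge of an origin-symmetric star body $L$. Complex values of $\tau$ allow skewness.

### 3.2 Theory behind the Loss

**Theorem 1.** *Assume (A1). An exact loss exists if and only if $\epsilon$ is complex pseudo-isotropic. In that case there is a function $w\ge0$, continuous on $\mathbb R^D_*$ and homogeneous of degree $-1$, whose Fourier transform is a nonzero constant multiple of $e^{-(D-1)\tau}$. With $w(0):=0$, the following hold.*

*(a) For every $s\neq0$,*
$$\mathbb E\big[w(s+\epsilon)\,(s+\epsilon)\big]=a(s)\,s/|s|,$$
*where $a$ is continuous, nonnegative, and not identically zero. If $w>0$ on $\mathbb R^D_*$, then $a>0$. Hence*
$$\ell_w(x,y)=-w(x)\langle x,y\rangle/|y|$$
*is exact with weight $a$ and $b=0$.*

*(b) For every exact loss $\ell$, there are a constant $c\neq0$ and a function $\beta$ such that, for each $y$, $\ell(x,y)=c\,\ell_w(x,y)+\beta(x)$ for almost every $x$.*

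Appendices A.1–A.3 contain the proof. The next two theorems identify $w$ in the main cases.

**Theorem 2.** *Assume (A1).*

*(i) Let $\epsilon\overset d=-\epsilon$. An exact loss exists if and only if $\epsilon$ is pseudo-isotropic. One may then take*
$$w(x)=\mathrm{vol}_{D-1}(L\cap x^\perp)/|x|,$$
*and the weight is positive. If $\mathbb E|\epsilon|<\infty$, then $1/w$ is a norm.*

*(ii) If $\ell_{1/N}$ is exact for some norm $N$, then $\epsilon$ is pseudo-isotropic. If $\ell_{\rm CS}$ is exact, then $\epsilon$ is isotropic.*

*(iii) Let $\mathbb E|\epsilon|^2<\infty$ and $\Sigma=\mathbb E\epsilon\epsilon^\top$. An exact loss exists if and only if $\epsilon$ is an invertible linear image of an isotropic vector. One may then take $w(x)=(x^\top\Sigma^{-1}x)^{-1/2}$.*

**Remark 1.** For convex $L$, sufficiency in (i) has a geometric explanation. With $\mathbf n$ the outer unit normal, the divergence theorem on the two halves of $L$ gives
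$$w(x)\,x=\tfrac12\int_{\partial L}\operatorname{sign}\langle x,\xi\rangle\,\mathbf n(\xi)\,dS(\xi).$$
For every $\xi\in\partial L$, the variable $\langle\epsilon,\xi\rangle$ has the law of $\epsilon_1$. So, in expectation, the noise translates the cutting hyperplane $s^\perp$ without tilting it.

**Theorem 3.** *Assume (A1) and (A2). An exact loss exists if and only if all coordinates are strictly stable with the same index $\alpha\in(0,2]$. If $f$ is the density of $\epsilon$, one may then take*
$$w(x)=\int_0^\infty f(-tx)\,dt.\tag{3}$$

The coordinates may differ in scale and skewness. See Appendices A.4 and A.5 for the proofs.

### 3.3 Computation of the Weight

**Theorem 4.** *Let $D\ge1$, and let $\epsilon$ satisfy (A2) with strictly $\alpha$-stable coordinates. Define $w$ by (3). For $\sigma>0$, $s\ne0$ and $x=s+\sigma\epsilon$, we have $\mathbb E[w(x)x]=a_\sigma(s)\,s/|s|$, where*
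$$a_\sigma(s)=|s|\int_0^{1/\sigma}(1-\sigma^\alpha t^\alpha)^{(D-1)/\alpha}f(-ts)\,dt.\tag{4}$$

**Proposition 1.** *Let $D\ge2$, and let the coordinates be iid with characteristic function $e^{-|r|^\alpha}$. Then*
$$\frac{|x|\,w(x)}{f(0)}\asymp1,\qquad \frac{a_\sigma(s)}{f(0)}\asymp\min\Big\{1,\frac{|s|}{\sigma D^{1/\alpha}}\Big\},$$
*where the implied constants depend only on $\alpha$.*

Thus the exact loss is the cosine loss times a factor bounded above and below independently of $D$. The ratio $|s|/(\sigma D^{1/\alpha})$ replaces the signal-to-noise ratio $|s|/(\sigma\sqrt D)$ of [1]. Both statements are proved in Appendix A.6.

### 3.4 Definition of the Masked Loss

In the setting of Theorem 4, fix a nonempty set $J$ of masked coordinates with $s_J\ne0$. Let $w_J$ and $a_{J,\sigma}$ be given by (3) and (4) for the subvector $\epsilon_J$. Let the prediction $\hat s_J\neq0$ be independent of $\epsilon_J$, as it is when it is computed from the unmasked coordinates. Conditioning on $\hat s_J$ gives
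$$\mathbb E\Big[-\frac{w_J(x_J)\langle x_J,\hat s_J\rangle}{|\hat s_J|}\Big]=a_{J,\sigma}(s_J)\,\mathbb E\,\ell_{\rm CS}(s_J,\hat s_J).$$
This is the counterpart of Theorem 1 of [1] for stable noise. The loss on the left involves neither $s$ nor $\sigma$.

## 4 EXAMPLES

**1) Symmetric stable noise.** For iid symmetric $\alpha$-stable coordinates, $L$ is the $\ell_\alpha$-ball. For $\alpha=2$ we recover $\ell_{\rm CS}$. For $D=2$ we get $w(x)\propto1/\|x\|_\alpha$.

**2) Cauchy noise.** Here $w(x)\propto\int_0^\infty\prod_j(1+t^2x_j^2)^{-1}dt$. For $D=3$ and $u_j=|x_j|$, partial fractions give
$$w(x)\propto\frac{u_1u_2+u_2u_3+u_3u_1}{(u_1+u_2)(u_2+u_3)(u_3+u_1)},$$
extended by continuity. The expected squared error is infinite for this noise.

**3) One-sided noise.** If $-\epsilon$ has iid coordinates with density proportional to $u^{-3/2}e^{-1/u}$ on $u>0$, then $w(x)\propto\prod_jx_j^{-3/2}\,(\sum_j1/x_j)^{1-3D/2}$ on the positive orthant. Both $w$ and $a$ vanish outside it. So the weight in Theorem 1 need not be strictly positive.

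**4) Noise with no exact loss.** By Theorem 3, no exact loss exists for iid Laplace or uniform coordinates, or for iid Student coordinates other than Cauchy.

## 5 CONCLUSION AND FUTURE WORK

We determined all additive noise for which a denoising cosine identity exists, together with the loss. With finite variance, the identity of [1] is the only one up to a linear change of coordinates. With heavy tails there are many more. As in [1], the weight depends on the clean signal, so the unweighted loss targets the supervised cosine risk under a reweighted signal distribution. We have not constructed an estimator of the weight or run experiments; both remain for future work.

## A PROOFS

Throughout, $n=D-1$, and $C$ denotes constants that may change from line to line.

### A.1 Tools

**Products.** Let $\mathcal A$ be the Banach algebra of functions $p(\xi)=\int e^{i\langle\xi,y\rangle}\nu(dy)$, with $\nu$ a finite complex measure, normed by total variation. For a closed ball $B$, let $\mathcal A(B)$ be the algebra of restrictions to $B$, with the quotient norm. *Wiener's lemma* [16] states that an element of $\mathcal A(B)$ without zeros on $B$ is invertible.

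Let $PM=\{\hat U:U\in L^\infty\}$, with norm $\|U\|_\infty$. Define $p\hat U$ as the Fourier transform of $s\mapsto\int U(s+y)\nu(dy)$. For $h\in C_c^\infty$,
$$\langle p\hat U,h\rangle=\int U\,\widehat{ph}.$$
So this is the usual product wherever $p$ is smooth. On the interior $B^\circ$ it depends only on $p|_B$, and $\|\widehat{ph}\|_1\le\|p\|_{\mathcal A(B)}\|\hat h\|_1$ for $h\in C_c^\infty(B^\circ)$. We will use the following fact.

**(P)** If $p_k\to p$ in $\mathcal A(B)$, and $\hat U_k$ is bounded in $PM$ and tends to $\hat U$ in $\mathcal D'(\mathbb R^D)$, then $p_k\hat U_k\to p\hat U$ in $\mathcal D'(B^\circ)$.

Indeed, $U_k\to U$ weak-$*$ in $L^\infty$, and $\widehat{p_kh}\to\widehat{ph}$ in $L^1$.

**Smoothing in the scale.** Let $\gamma(v)=\pi^{-1/2}e^{-v^2}$. For $t\in\mathbb C$ and $0<R\le\infty$, put
$$\psi_R(t,\xi)=\int_{\mathbb R}\gamma(v-t)\,\mathbb E\big[e^{ie^v\langle\xi,\epsilon\rangle};|\epsilon|\le R\big]dv,\qquad\psi=\psi_\infty,\qquad\Psi=\psi(\cdot,e_1).$$
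The maps $t\mapsto\psi_R(t,\cdot)$ are entire with values in $\mathcal A$, and they converge locally uniformly to $\psi$ as $R\to\infty$. We have $\psi_R(t,e^h\xi)=\psi_R(t+h,\xi)$ for real $h$. For $R<\infty$, $\psi_R$ is smooth in $\xi$ with bounded derivatives, and $\xi\cdot\nabla\psi_R=\partial_t\psi_R$.

Each $\psi(\cdot,\xi)$ is bounded on horizontal strips. Along each horizontal line it tends to $1$ at $-\infty$. By the Riemann–Lebesgue lemma, it tends to $\Pr(\langle\xi,\epsilon\rangle=0)$ at $+\infty$. Hence it is nonconstant unless $\langle\xi,\epsilon\rangle=0$ a.s. When nonconstant, it has no nonzero period: these limits exclude a real period, and Liouville's theorem excludes a nonreal one.

**Level functions.** Suppose $\xi_0\neq0$ and $\partial_t\psi(t_0,\xi_0)\ne0$, and put $z_0=\psi(t_0,\xi_0)$. By Rouché's theorem, there are a circle $\Gamma$ around $t_0$ and a closed ball $B\subset\mathbb R^D_*$ around $\xi_0$ with the following property. For $\xi\in B$ and all large $R\le\infty$, the function $\psi_R(\cdot,\xi)-z_0$ has no zero on $\Gamma$ and exactly one zero $\theta_R(\xi)$ inside, which is simple. Write $\theta=\theta_\infty$. For entire $H$, the residue theorem and implicit differentiation give
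$$H(\theta_R)=\frac1{2\pi i}\oint_\Gamma\frac{H(t)\,\partial_t\psi_R}{\psi_R-z_0}dt,\qquad
\partial_j[H(\theta_R)]=-\frac1{2\pi i}\oint_\Gamma\frac{H'(t)\,\partial_j\psi_R}{\psi_R-z_0}dt.\tag{5}$$
The second formula is for $R<\infty$, when $\theta_R$ is smooth. By Wiener's lemma and continuity of inversion, $(\psi_R-z_0)^{-1}\to(\psi-z_0)^{-1}$ in $\mathcal A(B)$, uniformly for $t\in\Gamma$. Therefore
$$H(\theta_R)\to H(\theta)\quad\text{in }\mathcal A(B).\tag{6}$$

### A.2 Proof of Theorem 1: Necessity

**Step 1: a differential equation.** Let $\ell$ be exact, and put $T_j(x)=\frac12[\ell(x,-e_j)-\ell(x,e_j)]$. Then
$$m(s):=\mathbb E\,T(s+\epsilon)=a(s)\,s/|s|.$$
By Fubini's theorem, $T$ is not a.e. zero. For any bounded Borel $U$ homogeneous of degree $0$, continuity of translations gives
$$\mathbb E\,U(\lambda s+\epsilon)=\mathbb E\,U(s+\epsilon/\lambda)\to U(s)\quad\text{in }L^1_{\rm loc}\text{ as }\lambda\to\infty.\tag{7}$$
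Hence $T(x)=\tilde w(x)x$ a.e., where $\tilde w(x)=\langle T(x),x\rangle/|x|^2$ satisfies $|\tilde w(x)|\le C/|x|$.

Let $W$ be the Fourier transform of $\tilde w$. Then $\xi\cdot\nabla W=-nW$, and $i\partial_jW=\hat T_j\in PM$. The field $i\psi(t,\cdot)\nabla W$ is the Fourier transform of $\int\gamma(v-t)m(e^{-v}s)dv$, which is a scalar multiple of $s$. Therefore
$$\partial_l(\psi\,\partial_jW)=\partial_j(\psi\,\partial_lW)\qquad\text{for all }j,l,t.\tag{8}$$

Neither $\psi$ nor $W$ is known to be differentiable in $\xi$, so we truncate, in the spirit of the commutator method of DiPerna and Lions [17]. Fix $j$. For $R<\infty$ define
$$E_R(t)=\partial_t\psi_R\,\partial_jW+nW\partial_j\psi_R=\sum_l\xi_l\big[\partial_l(\psi_R\partial_jW)-\partial_j(\psi_R\partial_lW)\big].$$
By (8), $E_R(t)\to0$ as tempered distributions.

**Step 2: a uniform bound.** We claim that there is a sequence $R\to\infty$ along which, for each $\chi\in C_c^\infty$, $\chi E_R(t)$ is bounded in $PM$, uniformly for $t$ in compact sets.

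The term $\chi\,\partial_t\psi_R\,\partial_jW$ converges in $PM$, locally uniformly in $t$. For the other term, write $\chi W=\hat u$. Since $u$ is the convolution of $\tilde w$ with a Schwartz function, $|u(x)|\le C/(1+|x|)$. We have $\chi W\partial_j\psi_R=\hat q_R$, where
$$q_R(s)=\mathbb E[Q(s,\epsilon);|\epsilon|\le R],\qquad Q(s,y)=i\int\gamma(v-t)\,e^vy_j\,u(s+e^vy)\,dv.$$
Put $r=e^v|y|$. The integrand is at most $Ce^{-|v|}r/(1+|r-|s||)$ in modulus. For $r\notin[|s|/2,2|s|]$, the fraction is at most $2$. On that interval, use $r\,dv=dr$ and $e^{-|v|}\le2e^{-|\log|s|-\log|y||}$. This gives
$$|Q(s,y)|\le C+C\log(1+|s|)\,e^{-|\log|s|-\log|y||}.\tag{9}$$
So $q_R\to q_\infty$ as tempered distributions. Since $\chi E_R\to0$, we get $n\hat q_\infty=-\chi\,\partial_t\psi\,\partial_jW$, and hence $|q_\infty|\le C$ a.e.

Take $R=e^k$ with $k\in\mathbb N$. For $|s|\ge R$, use the definition of $q_R$. For $|s|<R$, use $q_R=q_\infty-\mathbb E[Q(s,\epsilon);|\epsilon|>R]$. In both cases $k$ lies between $\log|s|$ and $\log|\epsilon|$ on the event concerned. With $d=|\log|s|-k|$, we have $\log(1+|s|)\le1+k+d$ and $(1+k+d)e^{-d}\le1+k$. So (9) yields
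$$\|q_R\|_\infty\le C+C(1+k)\pi_k,\qquad\pi_k=\mathbb E\big[e^{-|k-\log|\epsilon||};\epsilon\ne0\big].$$
Since $\sum_k\pi_k\le4$, we have $(1+k)\pi_k\le1$ for infinitely many $k$. This proves the claim.

**Step 3: the local form of $W$.** Take a level function $\theta$ on a ball $B$, and let $\chi=1$ near $B$. By (5) with $H(t)=e^{-nt}$,
$$\partial_j\big(e^{-n\theta_R}W\big)=\frac1{2\pi i}\oint_\Gamma\frac{e^{-nt}}{\psi_R-z_0}\,\chi E_R(t)\,dt\quad\text{on }B^\circ.$$
Along the sequence of Step 2, the right side tends to $0$ by (P) and bounded convergence. By (6), the product $e^{-n\theta}\cdot\chi W$ has zero gradient on $B^\circ$, so it equals a constant $c$. Multiply by the smooth function $e^{n\theta_R}$ and use (6) again. We obtain
$$W=c\,e^{n\theta}\quad\text{on }B^\circ.\tag{10}$$

**Step 4: nondegeneracy.** Let $V=\{\xi:\langle\xi,\epsilon\rangle=0\text{ a.s.}\}$. It is a proper subspace by (A1), and (10) holds near every point outside $V$.

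Suppose $0\ne v\in V$. Since $\psi$ is invariant under translation along $v$, so are the level functions, locally. Thus $\partial_vW$ is supported in $V$. That is, the bounded function $U(x)=\langle v,x\rangle\tilde w(x)$ has spectrum in $V$.

Take $0\neq e\in V^\perp$ and $\eta$ with $\hat\eta\in C_c^\infty$. A power of $\langle e,\xi\rangle$ annihilates the compactly supported distribution $\hat\eta\hat U$, so $\eta*U$ is a polynomial on every line parallel to $e$. It also tends to $0$ along such lines, by dominated convergence. Hence $\eta*U=0$ for all such $\eta$. This forces $\tilde w=0$ a.e., a contradiction. So $V=\{0\}$.

By (10), $W$ is continuous on the connected set $\mathbb R^D_*$, and its zero set there is open and closed. If $W$ vanished on $\mathbb R^D_*$, then $\tilde w$ would be a polynomial tending to $0$, hence zero. So $W$ has no zeros there.

**Step 5: construction of $\tau$.** Fix $\xi_0\ne0$, and put $\delta(\xi)=-n^{-1}\operatorname{Log}(W(\xi)/W(\xi_0))$ near $\xi_0$. For every $t_0$ with $\partial_t\psi(t_0,\xi_0)\ne0$, (10) and continuity give $\theta=t_0-\delta$ near $\xi_0$. That is,
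$$\psi(t_0-\delta(\xi),\xi)=\psi(t_0,\xi_0)\quad\text{for }|\xi-\xi_0|<1/k,$$
for some $k\in\mathbb N$ depending on $t_0$. One value of $k$ serves for uncountably many $t_0$. By the identity theorem, $\psi(\cdot,\xi)=\psi(\cdot+\delta(\xi),\xi_0)$ for all $\xi$ near $\xi_0$.

By connectedness, for each $\xi\ne0$ there is $\tau(\xi)\in\mathbb C$ with
$$\psi(t,\xi)=\Psi(t+\tau(\xi))\qquad(t\in\mathbb C).\tag{11}$$
It is unique because $\Psi$ has no period. Hence $\tau(e_1)=0$, $\tau(\lambda\xi)=\tau(\xi)+\log\lambda$, and $\tau=\tau(\xi_0)+\delta$ near $\xi_0$. So $\tau$ is continuous, and
$$W=W(e_1)\,e^{-n\tau}\quad\text{on }\mathbb R^D_*.\tag{12}$$

**Step 6: construction of $F$.** Choose $\kappa$ on $\mathbb R$ with $\hat\kappa\in C_c^\infty$ and $\int\kappa=1$, and put $\kappa_k(v)=k\kappa(kv)$. Dividing Fourier transforms, write $\kappa_k=\eta_k*\gamma$ with $\eta_k$ Schwartz. The functions $F_k(z)=\int\eta_k(v)\Psi(z-v)dv$ are entire. By (11),
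$$F_k(\tau(\xi))=\int\kappa_k(-v)\varphi(e^v\xi)\,dv\to\varphi(\xi)$$
uniformly on compact subsets of $\mathbb R^D_*$. Since $\tau(\xi)=\log|\xi|+O(1)$, compact sets have compact preimages under $\tau$. So $F_k$ converges uniformly on compact subsets of $S$, and its limit $F$ satisfies Definition 2. ∎

### A.3 Proof of Theorem 1: Sufficiency, Positivity and Uniqueness

Let $\varphi=F\circ\tau$ as in Definition 2. Then $|F|\le1$. Shifting the contour in $\psi(t,\xi)=\int\gamma(v-t)F(v+\tau(\xi))dv$ gives (11). By (A1), $\Psi$ is nonconstant, so $\tau$ is determined by $\epsilon$.

Letting $t\to+\infty$ in (11) shows that $\Pr(\langle\xi,\epsilon\rangle=0)$ is the same for all $\xi\ne0$. By Fubini's theorem it equals $\Pr(\epsilon=0)$. In particular, $\epsilon$ has no atom other than possibly $0$.

**Step 1: construction of $w$.** Put $W=e^{-n\tau}$, which is homogeneous of degree $-n$ and locally integrable on $\mathbb R^D$. By (11), a level function equals $t_0+\tau(\xi_0)-\tau$ near $\xi_0$. So by (6), $W\in\mathcal A(B)$ for a small ball $B$ around any $\xi_0\ne0$.

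Choose a radial $0\le\chi\in C_c^\infty(\mathbb R^D_*)$ with $\int_0^\infty\chi(\xi/r)\,dr/r=1$. By a partition of unity, $\chi W=\hat u$ with $u\in L^1$. Also $u=u*\eta$ for some Schwartz function $\eta$. Define
$$w(x)=\int_0^\infty u(rx)\,dr=\int u(y)\int_0^\infty\eta(rx-y)\,dr\,dy.$$
We have $\int_0^\infty|\eta(rx-y)|dr\le C/|x|$ uniformly in $y$. So $w$ is continuous on $\mathbb R^D_*$, homogeneous of degree $-1$, and $O(1/|x|)$. The Fourier transform of $u(r\,\cdot)$ is $r^{-1}\chi(\xi/r)W(\xi)$. Integrating in $r$, with dominated convergence on both sides, gives $\hat w=W$.

Thus $T(x)=w(x)x$ is bounded, and $\nabla W\in PM$. For now, $w$ is complex-valued.

**Step 2: $m(s)=\mathbb E\,T(s+\epsilon)$ is a multiple of $s$.** Fix a real $t$. On a small ball $B\subset\mathbb R^D_*$, (11) gives $\psi(t,\cdot)=G(W)$, with $G$ holomorphic on a disc containing $W(B)$.

Let $W_k$ be standard mollifications of $W$. Then $\nabla W_k$ is bounded in $PM$ and tends to $\nabla W$ in $\mathcal D'$. Also $W_k\to W$ in $\mathcal A(B)$, since near $B$ the function $W$ agrees with the Fourier transform of an $L^1$ function. By Cauchy's formula and Wiener's lemma, $G(W_k)\to G(W)$ in $\mathcal A(B)$. Each $G(W_k)\nabla W_k$ is a gradient. So (P) shows that (8) holds on $\mathbb R^D_*$.

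For $h\in C_c^\infty(\mathbb R^D_*)$, consider
$$v\mapsto\big\langle\partial_l(\varphi(e^v\cdot)\partial_jW)-\partial_j(\varphi(e^v\cdot)\partial_lW),h\big\rangle.$$
This function is bounded and continuous, and its convolution with $\gamma$ vanishes. Since $\hat\gamma$ has no zeros, the function is zero. At $v=0$ this says that $P(s)=s_lm_j(s)-s_jm_l(s)$ has spectrum in $\{0\}$. So $P$ is a.e. a polynomial.

The function $m$ is continuous on $\mathbb R^D_*$, because $T$ is and $\epsilon$ has no nonzero atom. Also $m(s)-T(s)\to0$ as $|s|\to\infty$. Hence $P(s)=o(|s|)$ at infinity, while $P(s)=O(|s|)$ at $0$. Therefore $P=0$. So $m(s)=a(s)s/|s|$ for all $s\ne0$, with $a$ continuous and not identically zero.

**Step 3: a multiple of $w$ is nonnegative.** This step adapts the averaging over scales in [10] to complex $\tau$. Conditioning on $\epsilon\ne0$ leaves $\tau$ unchanged, so in this step we assume $\Pr(\epsilon=0)=0$. Then $\Psi\to0$ at $+\infty$.

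For real $t$, $\psi(t,\cdot)$ is positive definite. Hence so is $P_N(\xi)=\exp\big(n\int_{-N}^N\psi(t,\xi)dt\big)$. By (11) and Cauchy's theorem,
$$\frac{P_N(\xi)}{P_N(e_1)}=\exp\Big(n\int_0^{\tau(\xi)}[\Psi(z+N)-\Psi(z-N)]\,dz\Big)\to e^{-n\tau(\xi)}\quad(N\to\infty).$$
To bound this ratio, integrate along $\mathbb R$ up to $\log|\xi|$, and then along a segment of bounded length. On $\mathbb R$ we have $|\Psi|\le1$, and $\operatorname{Re}\Psi\ge-1/(2n)$ outside a bounded interval. So, uniformly in $N$, the modulus of the ratio is at most $C|\xi|^{2n}$ for $|\xi|\ge1$, and at most $C|\xi|^{-n-1/2}$ for $|\xi|<1$.

Since $n+\frac12<D$, the convergence holds in tempered distributions. Let $\omega$ be a limit point of $P_N(e_1)/|P_N(e_1)|$. Then $\omega W$ is a limit of positive definite functions, so $\omega w\ge0$. Replace $w$ by $\omega w$.

**Step 4: the sign of $a$.** By homogeneity, $\operatorname{div}T=nw$. In polar coordinates $r=|s|$, it follows that, as distributions on $\mathbb R^D_*$,
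$$r^{-n}\partial_r(r^na)=\operatorname{div}m=n\,\mathbb E\,w(s+\epsilon)\ge0.$$
Since $a$ is bounded and continuous, $r^na$ is nondecreasing on every ray and tends to $0$ at the origin. So $a\ge0$. If $w>0$ on $\mathbb R^D_*$, the right side is locally bounded below by a positive constant, and so $a>0$. This proves (a).

**Step 5: uniqueness.** Let $\ell$ be exact, with $T$ and $\tilde w$ as in Appendix A.2. By (12), $\tilde w-cw$ has spectrum in $\{0\}$ for some $c\neq0$. It tends to $0$ at infinity, so $\tilde w=cw$ a.e.

Put $\beta(x)=\frac12[\ell(x,e_1)+\ell(x,-e_1)]$. For fixed $y$, the function
$$U(x)=\ell(x,y)+\langle T(x),y\rangle/|y|-\beta(x)$$
satisfies $\mathbb E\,U(s+\epsilon)=0$ for all $s\ne0$. By (7), $U=0$ a.e. This proves (b). ∎

### A.4 Proof of Theorem 2

Suppose that Definition 2 holds with real $\tau$. Then $\varphi(r\xi)=\varphi(re^{\tau(\xi)}e_1)$ for $r>0$, and by conjugation for all real $r$. So $\langle\xi,\epsilon\rangle\overset d=e^{\tau(\xi)}\epsilon_1$. Comparing absolute values for $\xi$ and $-\xi$ shows that $\tau$ is even, so $\epsilon$ is symmetric and pseudo-isotropic. Conversely, the scale function of a pseudo-isotropic vector is the gauge of an origin-symmetric star body [9, 10]. So Definition 2 holds with $\tau=\log\|\cdot\|_L$.

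(i) If $\epsilon$ is symmetric and $\varphi=F\circ\tau$, then $F$ is real-valued. If $S$ had interior, $F$ would be constant, contrary to (A1). So $\tau$ is real. The formula for $w$ follows from (2), and positivity of the weight from Theorem 1(a). If $\mathbb E|\epsilon|<\infty$, then $\|\xi\|_L=\mathbb E|\langle\xi,\epsilon\rangle|/\mathbb E|\epsilon_1|$ is convex, and Busemann's theorem applies.

(ii) The Fourier transform of the even function $1/N$ is real. By (12), $e^{-n\tau}$ is real. Continuity and $\tau(e_1)=0$ then make $\tau$ real. If $N=|\cdot|$, then $\tau=\log|\cdot|$, so $\varphi$ is radial.

(iii) Suppose an exact loss exists. As $\operatorname{Re}t\to-\infty$ with $\operatorname{Im}t$ fixed, Taylor's formula and dominated convergence give
$$\psi(t,\xi)=1+ie^{t+1/4}\,\mathbb E\langle\xi,\epsilon\rangle-\tfrac12e^{2t+1}\,\xi^\top\Sigma\xi+o(|e^{2t}|).$$
Comparing coefficients in (11) gives $\xi^\top\Sigma\xi=e^{2\tau(\xi)}\Sigma_{11}$. Since $\Sigma\ne0$, it follows that $\Sigma$ is positive definite and, by continuity, that $\tau$ is real. So $\varphi$ is a function of $\xi^\top\Sigma\xi$, and $\Sigma^{-1/2}\epsilon$ is isotropic.

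The converse follows from (i). The formula for $w$ holds because the Fourier transform of $(x^\top\Sigma^{-1}x)^{-1/2}$ is a multiple of $(\xi^\top\Sigma\xi)^{-n/2}$. ∎

### A.5 Proof of Theorem 3

Let $\varphi_j$ be the characteristic function of $\epsilon_j$. We use two standard facts [18]. A nonconstant $\epsilon_j$ is strictly $\alpha$-stable exactly when $\varphi_j(r)=\exp(-c_jr^\alpha)$ for $r>0$; then $\operatorname{Re}c_j>0$ and $\alpha\le2$. Its density is smooth and $O((1+|u|)^{-1-\alpha})$.

**Sufficiency.** We have $\varphi=e^{-\Lambda}$, where $\Lambda$ is continuous, homogeneous of degree $\alpha$, and has positive real part on $\mathbb R^D_*$. Definition 2 holds with
$$\tau=\alpha^{-1}(\operatorname{Log}\Lambda-\operatorname{Log}c_1),\qquad F(z)=\exp(-c_1e^{\alpha z}).$$
The function (3) is continuous on $\mathbb R^D_*$ by the density bound. Its Fourier transform is $\int_0^\infty r^{n-1}\varphi(r\xi)dr=\alpha^{-1}\Gamma(n/\alpha)\Lambda^{-n/\alpha}$, a multiple of $e^{-n\tau}$.

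**Necessity.** Let $\varphi=F\circ\tau$. If $\tau$ is real, each $\epsilon_j$ has the law of a positive multiple of $\epsilon_1$. So does every nontrivial linear combination of $\epsilon_1$ and $\epsilon_2$. This is the definition of strict stability.

Otherwise $S$ has interior. Since $F(z)\to1$ uniformly as $\operatorname{Re}z\to-\infty$, the function $G=-\operatorname{Log}F$ is defined on a left half of $S$. Put
$$g_j(t)=-\operatorname{Log}\varphi_j(e^t),\qquad\delta(h)=\tau(e_1+e^{-h}e_2).$$
Then $\delta(h)\to0$ as $h\to\infty$. Each $g_j$ tends to $0$ at $-\infty$. It is not constant on any left half-line, because $\epsilon_j$ is not a.s. zero. By independence, there is $t_1$ such that
$$G(t+\delta(h))-G(t)=g_2(t-h)\qquad(t<t_1,\ h\ge0).$$
In particular, $\delta(h)\ne0$.

For $\kappa\in C_c^\infty(-\infty,t_1)$, consider $z\mapsto\int\kappa(t)G(t+z)dt$ for $z\in S$ near $0$. In the interior it has complex derivative $-\int\kappa'(t)G(t+z)dt$, which is continuous up to the boundary. Since $G=g_1$ on the real line, it follows that
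$$g_2(\cdot-h)/\delta(h)\to g_1'\ne0\quad\text{in }\mathcal D'(-\infty,t_1).$$

Fix $u\ge0$. Dividing $g_2(\cdot-h-u)$ by $\delta(h)$ gives the limit $g_1'(\cdot-u)$. Dividing it by $\delta(h+u)$ gives the limit $g_1'$. So $g_1'(\cdot-u)$ is a scalar multiple of $g_1'$. Differentiating at $u=0$ gives $g_1''=\alpha g_1'$ for some $\alpha\in\mathbb C$.

Since $g_1$ is nonconstant and tends to $0$, we get $g_1(t)=ce^{\alpha t}$ for $t<t_1$, with $c\ne0$ and $\operatorname{Re}\alpha>0$. Since $\operatorname{Re}g_1\ge0$, $\alpha$ is real. By the identity theorem, after Schwarz reflection if $\mathbb R$ is an edge of $S$, the difference $F(z)-\exp(-ce^{\alpha z})$ vanishes on all of $S$. Hence $\varphi_j(r)=\exp(-ce^{\alpha\tau(e_j)}r^\alpha)$ for all $j$ and all $r>0$. ∎

### A.6 Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** Let $f_\lambda$ be the density of $\lambda^{1/\alpha}\epsilon$, whose characteristic function is $\varphi^\lambda$. We use the classical Lévy bridge identity (see [19]):
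$$\int y\,f_\lambda(y)f_\rho(z-y)\,dy=\frac\lambda{\lambda+\rho}\,z\,f_{\lambda+\rho}(z).$$
It needs no moments here. Each $\varphi_j^\lambda$ is absolutely continuous with integrable derivative, and the identity is the Fourier inversion of $(\varphi_j^\lambda)'\varphi_j^\rho=\frac\lambda{\lambda+\rho}(\varphi_j^{\lambda+\rho})'$.

Take $\rho=\sigma^\alpha$, $\lambda=t^{-\alpha}$ and $z=-s$, and put $u=(\lambda+\rho)^{-1/\alpha}$. Since $f(-tx)=t^{-D}f_\lambda(-x)$, we get
$$\mathbb E[x\,f(-tx)]=(u/t)^{D+\alpha}f(-us)\,s.$$
Integrate over $t>0$. Fubini's theorem applies because $|x|w(x)$ is bounded. The variable $u$ runs over $(0,1/\sigma)$, with $dt=(t/u)^{\alpha+1}du$ and $(u/t)^\alpha=1-\sigma^\alpha u^\alpha$. This gives (4). ∎

**Proof of Proposition 1.** We use the log-convexity argument known from the study of sections of $\ell_\alpha$-balls [13, 14]. Let $p$ be the coordinate density divided by its value at $0$. Symmetric stable laws are Gaussian scale mixtures [18], so $p(u)=\mathbb E e^{-Yu^2}$ for some $Y>0$. Its mean $\mu=-p''(0)/2$ is finite.

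The function $u\mapsto\log p(\sqrt u)$ is convex and vanishes at $0$, so it is superadditive. Together with Jensen's inequality, this gives
$$e^{-\mu|x|^2}\le f(x)/f(0)\le p(|x|).$$
Integrating along a ray proves the first estimate.

For the second, put $r=|s|/\sigma$. By (4),
$$\frac{a_\sigma(s)}{f(0)}=\int_0^r\big(1-(u/r)^\alpha\big)^{n/\alpha}\,\frac{f(us/|s|)}{f(0)}\,du.$$
This is at most $\int_0^\infty p$. It is also at most $\int_0^\infty e^{-(n/\alpha)(u/r)^\alpha}du=C_\alpha\,rn^{-1/\alpha}$. For $u\le\min\{1,r(2n)^{-1/\alpha}\}$, the integrand is at least $2^{-1/\alpha}e^{-\mu}$. Since $D/2\le n\le D$, the estimate follows. ∎

## References

[1] T. Nakagawa, Y. Sanada, H. Waida, Y. Zhang, Y. Wada, K. Takanashi, T. Yamada, T. Kanamori. Denoising cosine similarity: A theory-driven approach for efficient representation learning. arXiv:2304.09552, 2023.

[2] Y. Sanada et al. Deep self-supervised learning of speech denoising from noisy speeches. *Interspeech*, 2022.

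[3] J. Lehtinen et al. Noise2Noise: Learning image restoration without clean data. *ICML*, 2018.

[4] A. Krull, T.-O. Buchholz, F. Jug. Noise2Void: Learning denoising from single noisy images. *CVPR*, 2019.

[5] B. Monroy, J. Bacca, J. Tachella. Generalized Recorrupted-to-Recorrupted: Self-supervised learning beyond Gaussian noise. *CVPR*, 2025.

[6] B. Monroy, J. Bacca, J. Tachella. Learning to recorrupt: Noise distribution agnostic self-supervised image denoising. arXiv:2603.25869, 2026.

[7] S. Banerjee, A. Wyłomańska, S. Sundar. A self-supervised learning approach for denoising autoregressive models with additive noise: Finite and infinite variance cases. arXiv:2508.12970, 2025.

[8] M. L. Eaton. On the projections of isotropic distributions. *Ann. Statist.* 9:391–400, 1981.

[9] J. K. Misiewicz. Substable and pseudo-isotropic processes. *Dissertationes Math.* 358, 1996.

[10] A. Koldobsky. Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433, 2009.

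[11] A. D. Lisitskii. The Eaton problem and multiplicative properties of multivariate distributions. *Theory Probab. Appl.* 42:618–632, 1998.

[12] H. Busemann. A theorem on convex bodies of the Brunn–Minkowski type. *Proc. Natl. Acad. Sci. USA* 35:27–31, 1949.

[13] A. Koldobsky. *Fourier Analysis in Convex Geometry*. AMS, 2005.

[14] M. Meyer, A. Pajor. Sections of the unit ball of $\ell_p^n$. *J. Funct. Anal.* 80:109–123, 1988.

[15] I. Molchanov. Convex and star-shaped sets associated with multivariate stable distributions. arXiv:0707.0221, 2007.

[16] Y. Katznelson. *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge University Press, 2004.

[17] R. J. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98:511–547, 1989.

[18] V. M. Zolotarev. *One-Dimensional Stable Distributions*. AMS, 1986.

[19] R. Mansuy, M. Yor. Harnesses, Lévy bridges and Monsieur Jourdain. *Stochastic Process. Appl.* 115:329–338, 2005.
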